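# Single-Sample Information Determines the Optimal Transfer Quantities for Every Convex Relation between Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source transfer learning compensates for scarce target data with samples from related tasks. Existing prescriptions for how many samples to take from each source concern a particular estimator or a particular notion of relatedness. We treat the best possible estimator and an arbitrary convex relation between the tasks. Specifically, we prove that the classical information-theoretic lower bound on the K-L risk, in which each task enters only through the information in one of its samples, is attained up to logarithmic factors. The result is non-asymptotic. It implies that near-optimal transfer quantities solve a convex program, and that local packings determine the minimax risk even when most of the data come from other tasks. In the Gaussian model that describes $d$-dimensional parametric tasks locally, the gap is $O(\log^2 d)$ for any number of sources and any Fisher information matrices. For centrally symmetric relations it is $O(\log d)$, which is sharp.

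## 1 Introduction

A learner with few target samples and many sources has to decide how much data to take from each source. Zhang et al. [1] study this decision for the pooled maximum likelihood estimator. With $N_0$ target samples, $s$ source samples and $d$ parameters, they obtain the asymptotic K-L risk

$$\frac d2\left(\frac1{N_0+s}+\frac{s^2}{(N_0+s)^2}\,t\right),$$

where $t$ measures the discrepancy between the target and the mixture of sources. They then minimize this expression over the transfer quantities. Their sequel [2] also optimizes weights.

This analysis fixes the dimension and depends on the unknown task parameters. It also measures the value of a source only for pooling, which can be far from optimal. If the tasks differ by a vector of bounded $\ell_1$ norm, pooling can have constant risk while a vanishing risk is attainable (Section 4.4). The underlying question is therefore: *given what is known about how the tasks are related, which quantities of samples allow some estimator to reach a prescribed target risk?*

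Classical minimax theory covers two extremes of this question. Metric entropy determines the risk when one estimates the whole distribution that generates the data [3–6]. A two-point modulus determines it when one estimates a single linear functional on a convex model [7–10]. Transfer learning lies between them, because the target is a high-dimensional part of a larger unknown object. To our knowledge, no general characterization was available in this range.

We give one for every convex relation. The main contributions are as follows.

a) We prove that a single-sample information measure $F(n)$ determines the minimax K-L risk up to logarithmic factors (Theorem 4). Equivalently, Fano's method with local packings is tight up to such factors (Theorem 5).

b) For locally Gaussian tasks, we bound the gap by $O(\log^2 d)$, independently of the number of sources and of all sample sizes. For symmetric relations we obtain the optimal gap $O(\log d)$ (Theorem 7).

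c) We show that near-optimal transfer quantities minimize a convex function. When each source is close to the target in its own symmetric norm, they solve an explicit linear program with $O(\log d)$ constraints (Theorem 8).

**Table 1: Scope of the available results.**

| Result | Estimators | Model or relation | Object estimated |
|---|---|---|---|
| Transfer quantities [1, 2] | Pooled MLE | Fixed dimension, asymptotic | Target task |
| Entropy [3–6] | All | General classes | The whole sampled distribution |
| Modulus [7–10] | All | Any convex set | One linear functional |
| Linear recovery [11] | All | Ellitopes | Any linear image |
| Transfer rates [12–14] | All | Specific $\ell_1$ or $\ell_2$ relations | Target task |
| This paper | All | Any convex set | Target task |

## 2 Related Work

This paper joins two lines of research. The first determines transfer rates for specific relations, such as $\ell_1$-bounded contrasts [12] and Euclidean balls [13, 14]. The second seeks general characterizations of minimax risk [3–11].

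Our lower bound is the classical mutual information method [15], and the contribution is the matching upper bound. Its proof starts from an idea of Russo and Van Roy [16]: condition on a description of the unknown answer, then apply the chain rule. The new step is to compress that description repeatedly. Appendix B gives further details.

## 3 Problem Formulation

Let $\mathcal X$ be a finite set with $|\mathcal X|\ge2$. The target has distribution $P_0$ on $\mathcal X$, and the sources have distributions $P_1,\dots,P_K$. A *relation* is a known nonempty set $\mathcal C$ that contains the tuple $P=(P_0,\dots,P_K)$. Unless stated otherwise, $\mathcal C$ is convex. This allows any intersection of the following conditions:

- upper bounds on $f$-divergences, Wasserstein distances or kernel distances between tasks;
- density ratio bounds $P_0\le B_iP_i$;
- sources obtained from the target through known channels, such as label noise;
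- covariate shift with known covariate distributions;
- convex smoothness or shape restrictions on the tasks or their differences.

The learner receives $n_i$ independent samples from $P_i$ and outputs a distribution $\hat P$. For $n=(n_0,\dots,n_K)$, the minimax version of the measure in [1] is

$$\mathcal M(n)=\inf_{\hat P}\ \sup_{P\in\mathcal C}\ \mathbb E\,D(P_0\|\hat P). \tag{1}$$

Our goal is to determine $\mathcal M(n)$ and to minimize it over a feasible set of quantities, such as $\{n_0=N_0,\ n_i\le N_i,\ \sum_{i\ge1}n_i\le s\}$.

Logarithms are natural unless marked otherwise, and $C$ denotes a universal constant. All priors are finitely supported. Appendix A collects the notation.

## 4 Theoretical Analysis and Algorithm

We first define the measure and record the classical lower bound. We then prove the upper bound for one source and for many sources, treat parametric tasks, and derive a rule for choosing the quantities.

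**Definition 1** (Single-sample measure). For a prior $\mu$ on $\mathcal C$ with mean $\bar P$, let

$$I_i(\mu)=\mathbb E_\mu D(P_i\|\bar P_i),\qquad \Delta_\mu(R)=\inf\{\mathbb E\,D(P_0\|a):\ I(P;a)\le R\}.$$

The infimum is over finitely valued random distributions $a$, jointly distributed with $P\sim\mu$. For $n\in[0,\infty)^{K+1}$, define

$$F(n)=\sup_\mu\ \Delta_\mu\Big(\sum_{i=0}^K n_iI_i(\mu)\Big). \tag{2}$$

Here $I_i(\mu)$ is the information in one sample of task $i$, and $\Delta_\mu$ is the distortion-rate function of the target. No product distribution appears in (2).

The measure has a geometric counterpart. Call $P^1,\dots,P^m\in\mathcal C$, with $m\ge2$, a *Fano family* if some $Q\in\mathcal C$ satisfies

$$\max_j\sum_i n_iD(P^j_i\|Q_i)\le\tfrac18\log m. \tag{3}$$

Write $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Let $\varphi(n)$ be the supremum of $\min_{j\ne l}H^2(P_0^j,P_0^l)$ over all Fano families. Thus closeness is measured on all tasks, and separation on the target alone.

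**Lemma 2** (proved in Appendix C.2). *We have $\varphi(n)/32\le F(n)\le\mathcal M(n)$. The function $F$ is convex and is nonincreasing in each $n_i$.*

### 4.1 Single-Source Transfer Learning

We begin with one stream of data that is only indirectly related to the target. Let $\Theta$ be a convex set, and let $\theta\mapsto p_\theta$ be an affine map into the distributions on a finite set. The target is an affine image $T\theta$. The loss $\ell$ is either K-L divergence or squared Euclidean distance. Define $F(N)$ as in (2), using the loss $\ell(T\theta,a)$ and the rate $N\,\mathbb E_\mu D(p_\theta\|p_{\bar\theta})$.

Draw $\theta$ from a prior, and let $W_1,W_2,\dots$ be i.i.d. from $p_\theta$. Write $W^m=(W_1,\dots,W_m)$. *Advice at time $m$* is a finitely valued variable $U$ generated from $(\theta,W^m)$ and independent randomness. Its *size* is $I(\theta;U\mid W^m)$. Its *error* is $\mathbb E\,\ell(T\theta,\mathbb E[T\theta\mid W^m,U])$.

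**Lemma 3** (Halving the advice; proved in Appendix C.3). *Let $N\ge1$ be an integer, and let $U$ be advice at time $m$ with error $e$. Suppose that*

$$I(U;W_{m+1},\dots,W_{m+2N}\mid W^m)\le k, \tag{4}$$

*which holds whenever $U$ has size at most $k$. Then for every $\eta>0$ there is advice at time $m+2N$ with size at most $k/2$ and error at most $e+F(N)+\eta$.*

The idea is as follows. At some time, the next sample reveals at most $k/(2N)$ nats about $U$. By convexity, the posterior means of $\theta$ under the different values of $U$ belong to $\Theta$, so they form a new prior. This prior has little single-sample information. The definition of $F$ then says that it can be described at half the rate, with distortion at most $F(N)$.

### 4.2 Multi-Source Transfer Learning

Sampling from a randomly chosen task turns the multi-source problem into a single stream. We start with perfect advice and halve it until it is negligible.

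**Theorem 4** (proved in Appendix C.4). *Let $\mathcal C$ be any convex relation, and let $n$ be an integer vector with $N=\sum_in_i\ge1$. For every integer $L\ge1$,*

$$F(n)\le\mathcal M(n),\qquad \mathcal M(4Ln)\le L\,F(n)+3\cdot2^{-L}N\log|\mathcal X|. \tag{5}$$

The last term is at most $\varepsilon$ once $L\ge\log_2(3N\log|\mathcal X|/\varepsilon)$. The loss is therefore logarithmic in the sample size and doubly logarithmic in the alphabet size. No probability needs to be bounded away from zero, and $N$ may be much smaller than $|\mathcal X|$.

At the cost of further logarithms, we can keep the sample sizes unchanged and express the answer through packings.

**Theorem 5** (proved in Appendix C.5). *In the setting of Theorem 4, let $0<\varepsilon\le1/2$ and $L=\lceil\log_2(N|\mathcal X|/\varepsilon)\rceil$. If each $n_i$ is either zero or at least $4L$, then*

$$\varphi(n)/32\le F(n)\le\mathcal M(n)\le CL^{10}\big(\varphi(n)+\varepsilon\big).$$

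Theorem 4 also has consequences that do not mention $F$. Let

$$\mathcal J_n(P;v)=\sum_in_i\sum_x \frac{v_i(x)^2}{P_i(x)}$$

be the total Fisher information at $P$ in direction $v$. Terms with $n_iv_i(x)=0$ are omitted.

**Corollary 6** (proved in Appendix C.6). *Let $n$ be an integer vector with $3\cdot2^{-L}N\log|\mathcal X|\le\varepsilon$ and $N\ge1$. Then $\mathcal M(4Ln)\le(L+1)\varepsilon$ in each of the following cases.*

1. *The vector $n$ dominates a convex combination of any number of vectors $n'$, each with $\mathcal M(n')\le\varepsilon$.*
2. *Some $n'$ with $\mathcal M(n')\le\varepsilon$ satisfies $\mathcal J_n(P;v)\ge\mathcal J_{n'}(P;v)$ for all $P\in\mathcal C$ and $v\in\mathcal C-\mathcal C$.*

The first case says that diversification is nearly free. If $s$ samples from any one of $K$ sources suffice, then so do $\lceil s/K\rceil$ samples from each, up to logarithms. The second says that Fisher information, used asymptotically in [1], still ranks allocations up to logarithms at every sample size.

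### 4.3 Local Parametric Models

The local regime of [1] corresponds to a Gaussian shift model. We allow each task its own Fisher information matrix $J_i\succeq0$. The learner observes independent vectors

$$Y_i\sim\mathcal N\big(\sqrt{n_i}\,J_i^{1/2}\theta_i,\ I_d\big),\qquad i=0,\dots,K,$$

where the $n_i\ge0$ are real. The relation is now a convex set $\mathcal C$ of parameter tuples $(\theta_0,\dots,\theta_K)$, which may be unbounded.

In (1)–(3), the divergence for task $i$ becomes $\frac12(\theta_i-\theta_i')^\top J_i(\theta_i-\theta_i')$, and means are taken in parameter space. In the definition of $\varphi$, the divergence for task $0$ replaces $H^2$.

**Theorem 7** (proved in Appendix C.7). *For every convex relation in the Gaussian model, $\varphi(n)/32\le F(n)\le259\,\varphi(n)$, and*

$$F(n)\le\mathcal M(n)\le C\log^2(2d)\,F(n).$$

*If $\mathcal C=-\mathcal C$, then $\mathcal M(n)\le C\log(2d)\,F(n)$.*

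The proof applies to the estimation of any $d$-dimensional linear image $T\theta$ from $A\theta+Z$, where $Z$ is standard Gaussian and $\theta$ ranges over any convex set. Up to the logarithms, it contains the rate characterizations of Donoho [8] for $d=1$ and of Neykov [6] for $T=A$.

### 4.4 Practical Algorithm

The general rule is to minimize the convex function $F$ over the feasible quantities. In the Gaussian model, a minimizer $n^*$ satisfies

$$\mathcal M(n^*)\le C\log^2(2d)\,\inf_{n\text{ feasible}}\mathcal M(n).$$

Theorems 4 and 5 give the corresponding guarantees on finite alphabets.

We now make the rule explicit for a large family of relations. Take $J_i=I_d$ and

$$\mathcal C=\{\theta:\ \|\theta_i-\theta_0\|_{(i)}\le1,\ i=1,\dots,K\},$$

where each $\|\cdot\|_{(i)}$ is any norm invariant under permutations and sign changes of coordinates. Put $b_i(s)=1/\|e_1+\dots+e_s\|_{(i)}$ and $b_0(s)=0$. An $\ell_q$ ball of radius $h_i$ gives $b_i(s)=h_is^{-1/q}$.

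**Theorem 8** (proved in Appendix C.8). *For $n\ne0$, let $t_s>0$ solve $\sum_{i=0}^Kn_i(t_s-b_i(s))_+^2=1$, and let $V(n)=\max_{1\le s\le d}s\,t_s^2$. Then*

$$V(n)/13\le\mathcal M(n)\le C\log^2(2d)\,V(n).$$

**Algorithm 1: Transfer quantities for symmetric norms**

1. **Input:** target size $N_0$, source sizes $N_i$, costs $c_i$, functions $b_i$, and accuracy $\varepsilon$.
2. Minimize $\sum_{i\ge1}c_in_i$ subject to $n_0=N_0$, $0\le n_i\le N_i$, and
$$\sum_{i=0}^Kn_i\Big(\sqrt{\varepsilon/s}-b_i(s)\Big)_+^2\ge1\qquad\text{for } s=1,2,4,\dots,2^{\lfloor\log_2d\rfloor}.$$
3. **Output:** an optimal vertex of this linear program, rounded up.

Every allocation with risk at most $\varepsilon/13$ is feasible for the program. Conversely, $t_s$ is nonincreasing in $s$, so every feasible allocation has $V\le2\varepsilon$ and risk $O(\varepsilon\log^2(2d))$. At a vertex, all but at most $1+\log_2d$ sources are used completely or not at all.

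- **Euclidean relations.** The condition $V\le\varepsilon$ becomes $\sum_in_i(\sqrt\varepsilon-h_i)_+^2\ge d$, with $h_0=0$. This is a worst-case form of the bias-variance trade-off in [1], and it agrees with the rate in [14].
- **An $\ell_1$ relation.** Take one unlimited source, $\|\theta_1-\theta_0\|_1\le1$, and $d\ge N_0$. Then $V\le N_0^{-1/2}$, in line with [12]. Pooling with source weight $w$ has worst-case risk $\frac12(w^2+(1-w)^2d/N_0)\ge\frac14$.

## 5 Sharpness of the Results

Neither the logarithm nor the convexity assumption can be removed.

**Proposition 9** (proved in Appendix C.9).

1. *For every $d$, there is a Gaussian model with a symmetric convex relation in which $F(n)\le5/2$ and $\mathcal M(n)\ge\frac12\log(d+1)$.*
2. *There are nonconvex relations on alphabets of size $2s$ with $F(0,n_1)\le4e^{-n_1/8}$ for all $s$ and $n_1$, while $\liminf_{s\to\infty}\mathcal M(0,n_1)\ge\log2$ for every $n_1$.*

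## 6 Conclusion

For every convex relation between tasks, the minimax K-L risk is determined up to logarithmic factors by one comparison: the information supplied by individual samples, added over the tasks, against the information needed to describe the target. This reduces the choice of transfer quantities to convex optimization. It also makes Fano's lower-bound method a way to prove upper bounds.

## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $\mathcal C$ | Relation between the tasks |
| $n$, $N$ | Vector of sample quantities and its sum |
| $\mathcal M$, $F$, $\varphi$ | Minimax risk, single-sample measure, Fano separation |
| $\langle n,I(\mu)\rangle$ | The rate $\sum_in_iI_i(\mu)$ |
| $\Delta_\mu$ | Distortion-rate function of the target |
| $\lvert v\rvert$ | Euclidean norm of a vector |

## Appendix B: Extended Related Work

Bounding a prediction risk by the chain rule is central to Yang and Barron [5]. Russo and Van Roy [16] apply the chain rule to posterior means conditioned on the optimal decision. Dong and Van Roy [17] replace that decision by a compressed version.

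For convex model classes, related arguments give general upper and lower bounds in interactive decision making [18, 19]. Those results allow adaptive sampling, which ours do not. Their gap involves the logarithm of the number of decisions, or of a fractional covering number. For the estimation of a $d$-dimensional target, this is typically of order at least $d$. Lemma 3 removes the description in stages, so the cost is only the logarithm of its length.

The affine estimator in Appendix C.7 is the duality construction of [8, 9]. The use of a second posterior draw in the same appendix is a standard Bayesian device.

## Appendix C: Proofs

### C.1 Standard facts

**(F1)** Let $\ell$ be K-L divergence or squared Euclidean distance. If $V$ is finitely valued and $a$ is $\mathcal G$-measurable, then

$$\mathbb E\,\ell(V,a)=\mathbb E\,\ell(V,\mathbb E[V|\mathcal G])+\mathbb E\,\ell(\mathbb E[V|\mathcal G],a).$$

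Hence conditional means are optimal, and further conditioning cannot increase their error.

**(F2)** In both models, $\mathcal M(n)$ is the supremum of the Bayes risks of finitely supported priors. This is the minimax theorem of decision theory. For finitely many parameter points, it follows from convex separation. The general case follows by compactness, because the estimators with risk at most $r$ at a given point form a closed convex set, by Fatou's lemma. In the finite model these sets are compact. In the Gaussian model, work in $L^2$ of the data distribution at one fixed parameter, where the set belonging to that parameter is weakly compact.

**(F3)** We have $H^2(p,q)\le D(p\|q)\le(2+\log\max_x\frac{p(x)}{q(x)})H^2(p,q)$ [20]. Let $u$ be uniform on $\mathcal X$. Since $H^2$ is convex in each argument and at most $2$, for $0<\delta<1$,

$$D\big(p\,\|\,(1-\delta)a+\delta u\big)\le\big(2+\log(|\mathcal X|/\delta)\big)\big(H^2(p,a)+2\delta\big). \tag{6}$$

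### C.2 Proof of Lemma 2

The argument covers both models. Mutual information is at most the average divergence to any fixed reference law. Taking the data distribution at the prior mean as the reference gives $I(P;\text{data})\le\langle n,I(\mu)\rangle$. By data processing, the Bayes risk is at least $\Delta_\mu(\langle n,I(\mu)\rangle)$. In the Gaussian model, first round the bounded Bayes estimator to finitely many values. Thus $F\le\mathcal M$.

Let $\mu$ be uniform on a Fano family with separation $\rho$. By (F1), $\langle n,I(\mu)\rangle\le\frac18\log m$. Given a reproduction $a$ at this rate, decode by the nearest target. Fano's inequality gives

$$h(p_e)+p_e\log m\ge\tfrac78\log m,$$

where $h$ is binary entropy and $p_e$ is the error probability. Since $h(1/8)<\frac34\log2$, this forces $p_e>1/8$. On an error, the loss is at least $\rho/4$, by the triangle inequality and, in the finite model, (F3). Hence $F\ge\varphi/32$.

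Finally, $\Delta_\mu$ is nonincreasing. It is convex because mutual information is convex in the channel and distortion is linear in it. So $F$ is a supremum of convex nonincreasing functions of $n$. ∎

### C.3 Proof of Lemma 3

Given $(\theta,W^m)$, the advice is independent of the later samples. Thus size at most $k$ implies (4), by data processing.

By (4) and the chain rule, some $t\in\{m,\dots,m+2N-1\}$ satisfies

$$I(U;W_{t+1}\mid W^t)\le\frac k{2N}. \tag{7}$$

Put $\vartheta=\mathbb E[\theta\mid W^t,U]$, which lies in $\Theta$ by convexity. Since $\theta\mapsto p_\theta$ is affine, the law of $W_{t+1}$ given $(W^t,U)$ is $p_\vartheta$.

Let $\mu_w$ be the law of $\vartheta$ given $W^t=w$, and let $\bar\vartheta_w$ be its mean. Then $\mu_w$ is a prior on $\Theta$, with single-sample information

$$i_w:=\mathbb E_{\mu_w}D(p_\vartheta\|p_{\bar\vartheta_w})=I(U;W_{t+1}\mid W^t=w). \tag{8}$$

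By the definition of $F$, there is a finite-output channel for $\mu_w$ with rate at most $Ni_w$ and distortion at most $F(N)+\eta$. When $W^t=w$, apply this channel to $\vartheta$ using fresh randomness. Call the output $U'$. Data processing, (7) and (8) give

$$I(\theta;U'\mid W^t)\le I(\vartheta;U'\mid W^t)\le N\,I(U;W_{t+1}\mid W^t)\le k/2.$$

Moreover, $\mathbb E[\theta\mid W^t,U,U']=\vartheta$. By (F1),

$$\mathbb E\,\ell(T\theta,U')=\mathbb E\,\ell(T\theta,T\vartheta)+\mathbb E\,\ell(T\vartheta,U')\le e+F(N)+\eta.$$

Regard $U'$ as advice at time $m'=m+2N$. Its error is at most $\mathbb E\,\ell(T\theta,U')$, by (F1). Its size is at most

$$I(\theta,W_{t+1},\dots,W_{m'};U'\mid W^t)=I(\theta;U'\mid W^t)\le k/2.\qquad∎$$

### C.4 Proof of Theorem 4

The lower bound is Lemma 2. For the upper bound, fix a prior and set

$$\theta=P,\qquad T\theta=P_0,\qquad p_\theta(i,x)=\frac{n_i}{N}P_i(x).$$

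The information in one observation is $\langle n,I(\mu)\rangle/N$. Hence the quantity $F(N)$ of Section 4.1 equals $F(n)$.

At time $0$, take $U=\theta$, which has error zero. The task labels are independent of $\theta$, so (4) holds with $k=2N\log|\mathcal X|$. After $L$ applications of Lemma 3, we have advice $U$ at time $m=2NL$. Its error is at most $L(F(n)+\eta)$, and its size is at most $k_L=2^{1-L}N\log|\mathcal X|$.

Let $X'$ be a fresh target sample. By (F1), discarding the advice increases the error by

$$\mathbb E\,D\big(\mathbb E[P_0|W^m,U]\,\big\|\,\mathbb E[P_0|W^m]\big)=I(U;X'\mid W^m)\le k_L.$$

Letting $\eta\to0$, the Bayes risk based on $W^m$ is at most $LF(n)+k_L$.

Now suppose that $4Ln_i$ samples of each task are available. Simulate $W^m$ by drawing the task labels and reading unused samples. If some task runs out, output the uniform distribution, whose loss is at most $\log|\mathcal X|$.

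For $n_i\ge1$, the number of requests to task $i$ is binomial with mean $2Ln_i$. By the Chernoff bound, it exceeds $4Ln_i$ with probability at most $(e/4)^{2Ln_i}\le2^{-L}$. At most $N$ tasks have $n_i\ge1$. The simulation therefore adds at most $2^{-L}N\log|\mathcal X|$ to the Bayes risk. Apply (F2). ∎

### C.5 Proof of Theorem 5

We use two lemmas. Write $\Lambda_\delta=2+\log(|\mathcal X|/\delta)$, where $0<\delta\le1/2$.

**Lemma 10.** *With $\lambda=13\log(8/\delta)$, we have $F(\lambda n)\le\Lambda_\delta(\varphi(n)+26\delta)$.*

*Proof.* Fix a prior with mean $Q$. Put

$$\kappa(P)=\sum_in_iD(P_i\|Q_i),\qquad R=\mathbb E\,\kappa(P),\qquad j(P)=\Big\lfloor\frac{8\kappa(P)}{\log2}\Big\rfloor.$$

Then $\mathbb E\,j(P)\le12R$.

Among the atoms with $j(P)=j$, choose a maximal subset whose pairwise target separations exceed $\varphi(n)$. It has fewer than $2^{j+1}$ elements, since otherwise it would be a Fano family. Map each atom to a chosen element of its level with separation at most $\varphi(n)$. Let $a$ be the target component of that element.

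Give weight $1-\delta$ to the chosen element of level $0$, if there is one. Give weight $\delta2^{-2j-1}$ to each chosen element of level $j\ge1$. These weights sum to at most one, so the entropy of $a$ is at most

$$\log\frac1{1-\delta}+\log(8/\delta)\,\mathbb E\,j(P)\le2\delta+12R\log(8/\delta).$$

If $R\ge\delta$, this is at most $\lambda R$.

If $R<\delta$, use the constant $a=Q_0$ instead. Any atom of level $0$ forms a Fano family with $Q$, and the other atoms have total probability at most $12\delta$. Hence $\mathbb E\,H^2(P_0,a)\le\varphi(n)+24\delta$.

In both cases, (6) finishes the proof. ∎

**Lemma 11.** *For $\lambda\ge1$ and every integer $r\ge1$,*

$$F(n/\lambda)\le\Lambda_\delta\big(40r^3\lambda^2F(n)+2^{2-r}+2\delta\big).$$

*Proof.* Let $P\sim\mu$ and $t=1/(r\lambda)$. We construct $U_1,\dots,U_r$ successively. Write $Q^j=\mathbb E[P\mid U_1,\dots,U_j]$.

Given $U_1,\dots,U_j$, the variable $tP+(1-t)Q^j$ lies in $\mathcal C$, has mean $Q^j$, and determines $P$. Apply to it a channel supplied by the definition of $F(n)$, with distortion at most $F(n)+\eta$. Call the output $U_{j+1}$. Convexity of K-L divergence and (F1) give

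$$I(P;U_{j+1}\mid U_1,\dots,U_j)\le t\sum_in_i\,\mathbb E\,D(P_i\|Q_i^j)\le t\langle n,I(\mu)\rangle.$$

The total rate is thus at most $\langle n/\lambda,I(\mu)\rangle$. By (F1) and (F3),

$$\mathbb E\,H^2\big(tP_0+(1-t)Q_0^j,\ tQ_0^{j+1}+(1-t)Q_0^j\big)\le F(n)+\eta. \tag{9}$$

Call step $j<r$ *good for $x$* if $Q_0^j(x)\le2Q_0^{j+1}(x)$. We use the inequalities

$$\frac{(y-z)^2}{2(y+z)}\le(\sqrt y-\sqrt z)^2\le\frac{(y-z)^2}{y+z}.$$

At a good step, the two arguments in (9) have sum at most $5(P_0(x)+Q_0^{j+1}(x))$ at $x$. The contribution of $x$ to (9) is therefore at least

$$\frac{t^2}{10}\Big(\sqrt{P_0(x)}-\sqrt{Q_0^{j+1}(x)}\Big)^2.$$

Set $q(x)=Q_0^{j+1}(x)$ at the first good step for $x$, and $q(x)=0$ if there is none. In the latter case $Q_0^r(x)\le2^{-r}Q_0^0(x)$. This event is determined by $U_1,\dots,U_r$, so the expected $P_0$-mass of such letters is at most $2^{-r}$. Consequently,

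$$\mathbb E\big|\sqrt{P_0}-\sqrt q\big|^2\le10r\,t^{-2}(F(n)+\eta)+2^{-r}.$$

Replace $\sqrt q$ by a nearest nonnegative unit vector. This at most doubles its distance to $\sqrt{P_0}$. Apply (6) and let $\eta\to0$. ∎

To prove the theorem, take $\delta=\varepsilon$ and $r=L$. Then $\Lambda_\delta\le2L$ and $13\log(8/\delta)\le19L$. Lemma 10 gives $F(19Ln)\le CL(\varphi(n)+\varepsilon)$.

Let $n'=\lfloor n/(4L)\rfloor$, so that $n'\ge n/(8L)$. Apply Lemma 11 at $19Ln$ with $\lambda=152L^2$. This gives $F(n')\le CL^9(\varphi(n)+\varepsilon)$. By Theorem 4,

$$\mathcal M(n)\le\mathcal M(4Ln')\le LF(n')+3\varepsilon.\qquad∎$$

### C.6 Proof of Corollary 6

By Theorem 4, it suffices to prove $F(n)\le\varepsilon$. In the first case, this follows from Lemma 2.

In the second case, Taylor's formula along the segment from the prior mean $Q$ to an atom $P$ gives

$$\sum_in_iD(P_i\|Q_i)=\int_0^1(1-t)\,\mathcal J_n\big(Q+t(P-Q);\,P-Q\big)\,dt.$$

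The segment lies in $\mathcal C$. Hence $\langle n,I(\mu)\rangle\ge\langle n',I(\mu)\rangle$ for every prior, and $F(n)\le F(n')\le\mathcal M(n')\le\varepsilon$. ∎

### C.7 Proof of Theorem 7

Write the observation as $Y=A\theta+Z\in\mathbb R^p$ and the loss as $|T\theta-a|^2$, where $T\theta\in\mathbb R^d$. Then $\langle n,I(\mu)\rangle=\frac12\mathbb E|A(\theta-\bar\theta)|^2$. Abbreviate $F=F(n)$ and $\varphi=\varphi(n)$.

Appendix C.2 gives $\varphi/32\le F\le\mathcal M$. We may therefore assume $\varphi<\infty$.

**Step 1: Scaling and geometry.** Shrinking a prior toward its mean by $\lambda^{-1/2}$ divides both its information and its distortion-rate function by $\lambda$. Hence

$$F(n/\lambda)\le\lambda F(n)\qquad(\lambda\ge1). \tag{10}$$

Two points whose difference $v$ satisfies $\frac12|Av|^2\le\frac18\log2$ form a Fano family. Shrinking an arbitrary pair along its segment gives

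$$|Tv|^2\le\varphi\,(1+6|Av|^2)\qquad(v\in\mathcal C-\mathcal C). \tag{11}$$

If $\varphi=0$, then $T$ is constant on $\mathcal C$ and there is nothing to prove. Assume $\varphi>0$.

Repeat the proof of Lemma 10 with $\delta=1/2$, omitting the smoothing step (6). If $R\ge1/2$, it gives distortion at most $\varphi$ at rate $37R$. If $R<1/2$, the prior mean has distortion at most $7\varphi$, by (11). Thus $F(37n)\le7\varphi$, and (10) gives $F\le259\varphi$.

**Step 2: A coarse approximation.** Fix a prior, and let $\Theta$ be the convex hull of its support. By (11), for each coordinate $j$,

$$\max_{v\in\Theta-\Theta}\ \min_{|g|^2\le6\varphi}\big\{(Tv)_j-\langle g,Av\rangle\big\}\le\sqrt\varphi.$$

Exchange the maximum and minimum, and use the symmetry of $\Theta-\Theta$. We obtain vectors $g_j$ with

$$|g_j|^2\le6\varphi,\qquad|(Tv)_j-\langle g_j,Av\rangle|\le\sqrt\varphi\qquad(v\in\Theta-\Theta). \tag{12}$$

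We also need a rounding bound. Suppose that a finitely valued vector $\xi\in\mathbb R^d$ satisfies $\mathbb E\xi_j^2\le12\varphi$ for every $j$. Round it to the grid $\sqrt{\varphi/d}\,\mathbb Z^d$, and let $U\in\mathbb Z^d$ be the index. The squared rounding error is at most $\varphi$. Comparison with the distribution $2^{-|z|}/3$ on $\mathbb Z$ bounds the entropy of $U$ by

$$d\Big(\log3+\big(\sqrt{12d}+\tfrac12\big)\log2\Big)\le4d^2. \tag{13}$$

Put $L=\lceil\log_2(4d^2)\rceil$.

**Step 3: General convex relations.** We approximate the Gaussian experiment by finite ones. For a large integer $s$, put $\gamma=\sqrt{p/s}$ and

$$p_\theta(j,\sigma)=\frac{1+\sigma\gamma(A\theta)_j}{2p},\qquad j\in\{1,\dots,p\},\quad\sigma\in\{-1,1\}.$$

This is an affine family of distributions on $\Theta$. Pinsker's inequality, applied for each $j$, gives

$$s\,D(p_\theta\|p_{\theta'})\ge\tfrac12|A(\theta-\theta')|^2. \tag{14}$$

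Hence the single-sample measure of this family at sample size $s$ is at most $F$.

From $s$ observations $(j_t,\sigma_t)$, form $\hat Y=\gamma\sum_t\sigma_te_{j_t}$. It has mean $A\theta$ and covariance at most the identity. Fix $\theta^*\in\Theta$. By (12), the estimate

$$a_j=(T\theta^*)_j+\langle g_j,\hat Y-A\theta^*\rangle$$

of $(T\theta)_j$ has mean squared error at most $7\varphi$. Rounding $T\theta-a$ gives advice at time $s$ with error at most $\varphi$ and size at most $4d^2$, by (13).

Apply Lemma 3 $L$ times with $N=s$. At time $(2L+1)s$, we have advice $U$ with size at most $1$ and error at most $\varphi+L(F+\eta)$.

By the chain rule, one of the next $s$ times $t$ satisfies $I(U;W_{t+1}\mid W^t)\le1/s$. Put

$$v=\mathbb E[\theta\mid W^t,U]-\mathbb E[\theta\mid W^t].$$

Equations (8) and (14) give $\mathbb E|Av|^2\le2$, and (11) gives $\mathbb E|Tv|^2\le13\varphi$. Use (F1) and let $\eta\to0$. With $\lambda=2L+2$, the Bayes risk from $\lambda s$ observations is at most

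$$14\varphi+LF\le(L+448)F. \tag{15}$$

Now let $s\to\infty$. Under the uniform distribution, the likelihood ratios of the finitely many atoms are

$$\Lambda_\theta=\prod_{t\le\lambda s}\big(1+\sigma_t\gamma(A\theta)_{j_t}\big).$$

By Taylor expansion and the central limit theorem, they converge jointly in law to $\exp(\sqrt\lambda\langle Z,A\theta\rangle-\lambda|A\theta|^2/2)$. Their second moments are at most $\exp(\lambda|A\theta|^2)$.

The Bayes risk is the expectation of $\min_a\sum_\theta\mu(\theta)\Lambda_\theta|T\theta-a|^2$, a continuous function of these ratios with linear growth. By uniform integrability, it converges to the Gaussian Bayes risk at $\lambda n$.

Thus (15) and (F2) give $\mathcal M(\lambda n)\le(L+448)F(n)$ for every $n$. Replacing $n$ by $n/\lambda$ and using (10) yields

$$\mathcal M(n)\le(2L+2)(L+448)F(n).$$

**Step 4: Symmetric relations.** Return to the Gaussian experiment. Let $\theta'$ be a second, conditionally independent draw from the posterior given $Y$, and put $v=(\theta-\theta')/2$. Then $v\in\mathcal C$, $\mathbb Ev=0$, and the Bayes risk equals $2\,\mathbb E|Tv|^2$.

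Both $Z=Y-A\theta$ and $Z'=Y-A\theta'$ are standard Gaussian, and $Av=(Z'-Z)/2$. Convexity of the exponential gives $\mathbb E\,e^{\langle g,Av\rangle}\le e^{|g|^2/2}$ for every $g$. For any finitely valued $U$, apply the Donsker–Varadhan inequality to the law of $v$ given $U=u$, with $g=\mathbb E[Av\mid U=u]$. Averaging over $u$ gives

$$\tfrac12\,\mathbb E\big|A\,\mathbb E[v|U]\big|^2\le I(v;U). \tag{16}$$

Define

$$B(k)=\inf\big\{\mathbb E|Tv-\mathbb E[Tv|U]|^2:\ I(v;U)\le k\big\},$$

where $U$ is finitely valued. For such a $U$, the law of $\mathbb E[v|U]$ is a prior on $\mathcal C$ with mean zero. By (16), its rate at $n/2$ is at most $k/2$. Compress it using the definition of $F(n/2)$. Data processing, (F1) and (10) give

$$B(k/2)\le B(k)+2F.$$

The covariance of $Av$ is at most the identity. Hence (12) gives $\mathbb E(Tv)_j^2\le(1+\sqrt6)^2\varphi\le12\varphi$, and (13) gives $B(4d^2)\le\varphi$. Therefore $B(1)\le\varphi+2LF$.

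Finally, (F1), (11) and (16) give $\mathbb E|Tv|^2\le B(1)+13\varphi$. The Bayes risk is thus at most $28\varphi+4LF\le(4L+896)F$. Apply (F2). ∎

### C.8 Proof of Theorem 8

**Lower bound.** Fix $s$. Let $\xi$ have independent random signs in its first $s$ coordinates and zeros elsewhere. Put $\theta_i=(t_s-b_i(s))_+\xi$ for $i=0,\dots,K$. This tuple lies in $\mathcal C$.

For each sign, a sufficient statistic is $\xi_j+\mathcal N(0,1)$. Every estimator therefore misidentifies that sign with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.158$. Its risk is at least $0.079\,s\,t_s^2\ge s\,t_s^2/13$.

**Upper bound.** Put $\beta=\log(3ed)>2$. By Theorem 7, it suffices to prove $\varphi\le24\beta V$.

Let $B_i$ be the unit ball of $\|\cdot\|_{(i)}$, let $B_0=\{0\}$, and define

$$g(x)=\sum_in_i\operatorname{dist}(x,B_i)^2.$$

This function is convex and invariant under sign changes, so it is nondecreasing in each $|x_j|$. For $|S|=s$, the projection of $t\mathbf 1_S$ onto $B_i$ is a multiple of $\mathbf 1_S$, by symmetry and uniqueness. Hence

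$$g(t\mathbf 1_S)=s\sum_in_i(t-b_i(s))_+^2\ge s\,(t/t_s)^2\qquad(t\ge t_s). \tag{17}$$

Take a Fano family $\theta^1,\dots,\theta^m$ with center $q$, and put $k=(\log m)/16$. Since $(\theta^l-q)/2\in\mathcal C$, each vector $x=(\theta_0^l-q_0)/2$ satisfies $g(x)\le k$. By (17), its $s$-th largest absolute coordinate obeys

$$(x_s^*)^2\le t_s^2\max(1,k/s)\le V\Big(\frac1s+\frac k{s^2}\Big). \tag{18}$$

Round each coordinate of $x$ toward zero on the grid of step $\delta=\beta\sqrt{V/k}$. Write the result as $\delta z$, with $z\in\mathbb Z^d$. By (18),

$$|x-\delta z|^2\le V(1+\log d)+\int_0^\infty\min(Vk/s^2,\delta^2)\,ds\le3\beta V.$$

Put $y=2k/\beta$. For $s>k$, (18) gives $x_s^*<\delta$. For $s\le k$, it gives $x_s^*/\delta\le y/s$. Thus $z_s^*\le y/s$ for all $s$, and $z_s^*=0$ for $s>y$. Listing positions and values in order of magnitude, the number of possible vectors $z$ is at most

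$$\prod_{1\le s\le y}\frac{3dy}{s}\le(3ed)^y=e^{2k}<m.$$

Two members of the family therefore have the same $z$. Their target separation is $2|x-x'|^2\le24\beta V$. ∎

### C.9 Proof of Proposition 9

**Part 1.** Take $K=1$, $\mathcal C=\{\theta_0=\theta_1\}$, $J_0=I_d$, $J_1=\operatorname{diag}(0,1,\dots,d-1)$ and $n=(1,1)$. Coordinate $j$ is unconstrained and is observed with precision $j$. Hence $\mathcal M(n)=\frac12\sum_{j\le d}1/j$.

For any prior, let $a_j=j\operatorname{Var}(\theta_{0,j})$ and $S=\sum_ja_j$. The available rate is $S/2$, and we may assume $S>0$. Add independent Gaussian noise of variance $2/S$ to each coordinate of $T\theta=\theta_0/\sqrt2$. The mutual information is at most

$$\frac12\sum_j\log\Big(1+\frac{a_j}2\cdot\frac S{2j}\Big)\le\frac12\sum_j\Big(\frac{a_j}2+\log_+\frac S{2j}\Big)\le\frac S2.$$

Here we used $\sum_{j\ge1}\log_+(y/j)\le y$. The best coordinatewise affine reconstruction has error at most

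$$\sum_j\min\Big(\frac2S,\frac{a_j}{2j}\Big)\le2+\frac12,$$

as one sees by splitting the sum at $j=S$. Rounding to finitely many values adds an arbitrarily small error. Thus $F(n)\le5/2$.

**Part 2.** Let $P_0$ be a point mass at one of two letters, indexed by a bit $b$. If $b=0$, the source is uniform on all $2s$ letters. If $b=1$, it is uniform on an arbitrary subset of $s$ letters.

Choose the bit and the subset uniformly. Conditional on there being no repeated letter, the source sample has the same law for both values of $b$. For fixed $n_1$, the probability of a repetition tends to zero as $s\to\infty$. The Bayes risk therefore tends to $\log2$.

For an arbitrary prior, let $p$ be the probability of the less likely bit. Sources with different bits are at total variation distance $1/2$. By Pinsker's inequality, their divergences to any common distribution sum to at least $1/4$. Hence $I_1(\mu)\ge p/4$.

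If $n_1p/4\ge h(p)$, the bit can be described exactly and the distortion is zero. Otherwise, $h(p)\le p\log(e/p)$ forces $p<e^{1-n_1/4}$. The constant reproduction then has distortion $h(p)\le2\sqrt p\le4e^{-n_1/8}$. ∎

## Appendix D: A Discussion of the Limitations

- **The relation is known.** Adapting to an unknown relation is a different problem and can have an unavoidable cost [14].
- **Quantities are chosen in advance.** The results do not characterize schemes that choose the next source after seeing earlier samples.
- **Computation.** The estimator is obtained through the minimax theorem. We do not claim that it can be computed efficiently, or that $F$ can be evaluated efficiently for every relation. Algorithm 1 efficiently computes the quantities for its class of relations.
- **Nonconvex parametric families.** Theorem 7 concerns their Gaussian local model. It is not a finite-sample guarantee for neural networks.
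- **Logarithms.** The factor in the symmetric Gaussian case is optimal. The optimal powers in the other bounds remain open.
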